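# The Minimax Query Complexity of Reinforcement Learning from Human Feedback without Reward Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ying (2025) showed that a policy with squared gradient norm at most $\epsilon$ can be learned from $\tilde O(d^8H^3/\epsilon^5)$ trajectory preferences in a general MDP without a reward model. Here $d$ is the number of policy parameters and $H$ is the horizon. We show that the optimal rate for an $L$-smooth value function is $d^2H^3L^3/\epsilon^3$. Our main result is a lower bound of this order on both trajectories and human queries. It holds for every algorithm and every link function, provided $d$ is at least an arbitrarily small fixed power of $HL/\epsilon$. The closest earlier lower bounds for noisy comparisons are of order $d^2/\epsilon^2$. We also give an algorithm that attains the rate. Under the Bradley–Terry model its leading term has an absolute constant and no logarithm. Exponential dependence on $H$ appears only in a lower-order additive term, and such a term is unavoidable. For links that only have a Lipschitz inverse, the dependence on $d$, $L$ and $\epsilon$ is optimal up to a squared logarithm.

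## 1 Introduction

In *Reinforcement Learning from Human Feedback* (RLHF), an agent observes noisy preferences between trajectories instead of rewards. The usual approach fits a reward model to the preferences and optimizes a policy against it (Christiano et al., 2017). Guarantees for that approach need a function class that represents the reward well.

**RLHF without Reward Inference.** The ZPG and ZBCPG algorithms of Zhang and Ying (2025) need no such class. They perturb the policy, estimate the change in value by inverting the preference model, and take a zeroth-order gradient step. With $T$ iterations, $N$ trajectory pairs per iteration and $M$ queries per pair, their main theorems give

$$\mathbb E\|\nabla V\|^2=O\Big(\frac{Hd}{T}+\frac{d^2\sqrt{\log M}}{\sqrt M}+\frac{Hd\sqrt d}{\sqrt N}\Big).$$

Accuracy $\epsilon$ therefore costs $O(d^4H^3/\epsilon^3)$ trajectories and $\tilde O(d^8H^3/\epsilon^5)$ queries. The hidden factors include the Lipschitz constant of the inverse link, which is of order $e^H$ for Bradley–Terry.

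**The Remaining Gaps.** In related comparison models, recent methods use $O(d^2/\epsilon^3)$ queries, while the accompanying lower bounds stop at $d^2/\epsilon^2$ (Chayti et al., 2026; Chen et al., 2026). These methods also compare outcomes of nearly equal quality. In a stochastic MDP, two trajectories of the same policy can differ in reward by $H$, and the answers then say very little about the size of the difference. This leads to the following question.

> *How many human queries are necessary and sufficient to find a stationary policy in a general stochastic MDP?*

### 1.1 Main Contributions

Write $\Gamma=HL/\epsilon$.

- **Lower bound (Theorem 2).** For each fixed $c>0$ and $d\ge\Gamma^c$, every algorithm needs $\Omega(d^2\Gamma^3)$ trajectories and $\Omega(d^2\Gamma^3)$ queries. A larger budget of one does not reduce the need for the other. The bound $d^2\Gamma^{3-o(1)}$ holds already for $d\ge\log^3\Gamma$.
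- **Matching algorithm (Theorem 1).** *Anchored Zeroth-Order Policy Gradient* (AZPG) works under the assumptions of Zhang and Ying and uses $O(d^2\Gamma^3)$ trajectories. For Bradley–Terry, its expected number of queries is
$$O\big(d^2\Gamma^3+He^{2H}d\,\Gamma^2\log(d\Gamma)\big).$$
- **Necessity of an exponential term (Proposition 1).** Under Bradley–Terry, every algorithm needs $e^{\Omega(H)}$ queries.

### 1.2 Related Work

All rates below use our convention that $\epsilon$ bounds the *squared* gradient norm. The table shows only the dependence on $d$ and $\epsilon$, for smooth objectives.

| Work | Feedback | Upper bound | Lower bound |
|---|---|---|---|
| Zhang and Ying (2025) | trajectory preferences | $\tilde O(d^8/\epsilon^5)$ | – |
| Chayti et al. (2026) | noisy comparisons of objective values | $d^2/\epsilon^3$ | $d^2/\epsilon^2$ |
| Chen et al. (2026) | noisy comparisons on a shared sample | $d^2/\epsilon^3$ | $d^2/\epsilon^2$ (one gradient estimate) |
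| This paper | trajectory preferences | $d^2/\epsilon^3$ (smooth links) | $d^2/\epsilon^3$ |

**Zeroth-Order and Comparison-Based Optimization.** We use the one-point gradient estimator of Flaxman et al. (2005). The rate $d^2/\epsilon^3$ is known for numerical feedback (Ye and Chang, 2025). Chayti et al. (2026) estimate value gaps without bias for links with a suitably analytic inverse. Combining these ideas gives the exponents of our upper bound for Bradley–Terry, but with a multiplicative factor $e^{\Theta(H)}$. Theorem 1 removes that factor and also covers nonanalytic links. Our debiasing step is randomized multilevel Monte Carlo (Rhee and Glynn, 2015), in the antithetic form of Blanchet and Glynn (2015).

**Dependence on the Link Function.** Wang et al. (2023) measure rewards against a baseline trajectory. Faury et al. (2020) move the link constant to a lower-order term in logistic bandits. Chen et al. (2025) avoid exponential scaling in online RLHF by updating the comparator. Our anchors share this motivation but require no model of the reward.

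**Lower Bounds for Stationary Points.** Sequentially revealed instances are due to Carmon et al. (2020), and Arjevani et al. (2023) give each stage a statistical cost. The source of the factor $d^2$ in our base case goes back to Shamir (2013). Hollender and Zampetakis (2023) use periodic instances for unconstrained problems.

The closest construction is that of Xia and Yuan (2026), following the bounded-domain result of H. Zhang et al. (2026). They prove $\Omega(d/\epsilon^2)$ for oracles with reusable samples. Their proof has a chain, a gated workspace shared by all stages, a stagewise simulation and a fixed-depth recursion, and ours shares this architecture. Their objectives are unbounded, so they cannot be value functions with rewards in $[0,H]$. Our bounded construction and the rate it yields are different.

## 2 Preliminaries

**Episodic RL:** We use the model of Zhang and Ying (2025). An MDP has horizon $H\ge1$ and arbitrary state and action spaces. Each trajectory $\tau=(s_h,a_h)_{h=1}^H$ has an unobserved reward $r(\tau)\in[0,H]$.

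**Policy Parameterization:** A known family of policies $\pi_\theta$ is indexed by $\theta\in\mathbb R^d$. We write $V(\theta)=\mathbb E_{\tau\sim\pi_\theta}[r(\tau)]$.

**Human Feedback:** A query names two sampled trajectories $(\tau,\tau')$. It returns an independent bit with mean $\sigma(r(\tau)-r(\tau'))$, where $\sigma$ is a known link function. Trajectories and pairs may be reused.

**Problem and Notations:** Fix $d,H,L,\sigma,\epsilon$, and assume $\Gamma=HL/\epsilon\ge2$. An *$(N,Q)$-learner* is an algorithm that, on every instance with $L$-smooth $V$,

- samples at most $N<\infty$ trajectories,
- makes at most $Q$ queries in expectation, and
- returns $\hat\theta$ with $\mathbb E\|\nabla V(\hat\theta)\|^2\le\epsilon$.

It may be randomized and adaptive, and it may run policies outside the family.

Norms are Euclidean or operator norms, and $C,C_0,C_1,\dots$ are absolute constants. The projection of $t$ onto $[a,b]$ is $\mathrm{clip}[t\,|\,a,b]$. Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi(t)+\chi(1-t)=1$ and $\chi'\le2$. Then $S(t)=\chi((t+1)/2)$ rises from $0$ to $1$ on $[-1,1]$, with $S(t)+S(-t)=1$ and $S'\le1$.

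## 3 Anchored Zeroth-Order Policy Gradient for RLHF

AZPG first samples a root trajectory $\tau^\circ$. The *level* of a trajectory is $x(\tau)=r(\tau)-r(\tau^\circ)\in[-H,H]$. The algorithm keeps a short list of *anchors*, which are stored trajectories $\tau^{(i)}$ with estimated levels $\hat x_i$. Their spacing is set by a width $w\in(0,H/5]$.

The local inverse link is

$$\psi(p)=w^{-1}\sigma^{-1}\big(\mathrm{clip}[p\,|\,\sigma(-5w),\sigma(5w)]\big).$$

Let $\rho\ge1$ be a Lipschitz constant of $\psi$. The remaining parameters are set in Theorem 1.

**Level Measurement:** $\mathrm{Measure}(\tau,e)$ queries $(\tau,\tau^\circ)$ exactly $\lceil\kappa^2e^{-2}\log(2T)\rceil$ times, where $\kappa$ is the Lipschitz constant of $\sigma^{-1}$ and $e>0$ is the target accuracy. It clips the average answer to $[\sigma(-H),\sigma(H)]$ and applies $\sigma^{-1}$. This is the plug-in estimator of ZPG, which we call only rarely.

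**Trajectory Scoring:** $\mathrm{Score}(\tau)$ estimates $x(\tau)$ by testing it against a random threshold.

1. Draw $U$ uniformly from $[-2H,2H]$. Let $\hat x_i$ be the stored level nearest to $U$. Set $u=\mathrm{clip}[(U-\hat x_i)/w\,|\,{-4},4]$ and $\Psi(p)=S(\psi(p)-u)$.
2. Let $\bar o$ be the average of $m_0=\lceil\rho^2\rceil$ answers on $(\tau,\tau^{(i)})$.
3. For $k=1,\dots,K$, draw independent $I_k\sim\mathrm{Bernoulli}(P_k)$. If $I_k=1$, collect two fresh batches of $m_02^{k-1}$ answers on the same pair, with averages $o',o''$, and set
$$D_k=\Psi\Big(\frac{o'+o''}2\Big)-\frac{\Psi(o')+\Psi(o'')}2.$$
4. Set $Z=\Psi(\bar o)+\sum_kI_kD_k/P_k$ and return $Y=4H(Z-1/2)$.

**Algorithm 1 (AZPG).** Sample $\tau^\circ\sim\pi_{\theta_0}$ and start the anchor list with $(\tau^\circ,0)$. For $t=0,\dots,T-1$:

1. Draw $v_t$ uniformly from the unit sphere, and sample one trajectory $\tau_t\sim\pi_{\theta_t+\mu v_t}$.
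2. *(Audit.)* Toss a coin with heads probability $q$. On heads, if there are fewer than $J$ anchors, compute $\tilde x=\mathrm{Measure}(\tau_t,w/2)$. If $|\tilde x-\hat x_i|>3w/2$ for all $i$, append $(\tau_t,\mathrm{Measure}(\tau_t,\eta))$ to the list.
3. Set $Y_t=\mathrm{Score}(\tau_t)$, $\hat g_t=(d/\mu)Y_tv_t$ and $\theta_{t+1}=\theta_t+\alpha\hat g_t$.

Return $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{T-1}$.

## 4 Theoretical Analysis: Optimal Rate of Convergence

### 4.1 Assumptions

We keep the three assumptions of Zhang and Ying (2025), but give their two constants separate names.

**Assumption 1.** The link $\sigma:\mathbb R\to[0,1]$ is strictly increasing on $[-H,H]$, and $\sigma(0)=1/2$.

**Assumption 2.** Its inverse is $\kappa$-Lipschitz on $[\sigma(-H),\sigma(H)]$.

**Assumption 3.** The gradient $\nabla V$ is $L$-Lipschitz on $\mathbb R^d$.

These imply $\kappa\ge2H$, and $\rho=\kappa/w$ is always a valid choice. We call the link *locally smooth* if, in addition, $\psi'$ is $\rho^2$-Lipschitz on $[\sigma(-5w),\sigma(5w)]$. The Bradley–Terry and probit links are smooth with positive derivative on $[-1,1]$. They are therefore locally smooth with $w=1/5$ and an absolute constant $\rho$, for every $H$.

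### 4.2 Convergence Rate and Sample Complexity

**Theorem 1 (upper bound).** *Suppose Assumptions 1–3 hold. With $C_0\ge2$ the constant of Lemma 1, choose*

$$T=\lceil1024C_0d^2\Gamma^3\rceil,\qquad \mu^2=\frac{\epsilon}{8L^2},\qquad\alpha=\frac{\epsilon^2}{64C_0L^3d^2H^2},\qquad\beta=\frac{H}{40\Gamma\sqrt d},$$

$$\eta=\min\{\beta,w/2\},\qquad K=\lceil2\log_2(2H/\beta)\rceil,\qquad J=\lceil5H/w\rceil,\qquad q=\min\{1,J/(d\Gamma)\}.$$

*If the link is locally smooth, let $P_k=2^{-3k/2}$ and $\mathcal L=1$. Otherwise let $P_k=\min\{1,K2^{-k}\}$ and $\mathcal L=\log^2(d\Gamma)$. Then AZPG is an $(N,Q)$-learner with*

$$N=O(d^2\Gamma^3),\qquad Q=O\Big(\rho^2\mathcal L\,d^2\Gamma^3+\frac{\kappa^2H}{w^3}\,d\,\Gamma^2\log(d\Gamma)\Big).$$

Taking $w=H/5$ gives $Q=O(\kappa^2d^2HL^3\epsilon^{-3}\log^2(d\Gamma))$ under Assumptions 1–3 alone. For Bradley–Terry we have $\kappa\le4e^H$, and $w=1/5$ gives the bound of Section 1.1.

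**Theorem 2 (lower bound).** *There is an absolute constant $C$ with the following property. Let $\sigma$ be any link, let $H\ge2$, and let $\ell\ge1$ be an integer such that*

$$\Gamma\ge C^\ell,\qquad d\ge C\ell\,\Gamma^{1/\ell}\log(d\Gamma).$$

*Then every $(N,Q)$-learner satisfies*

$$\min\{N,Q\}\ge C^{-\ell}\,\frac{d^2H^3L^3}{\epsilon^3}.$$

For $d\ge\Gamma^c$ and large $\Gamma$, we may take $\ell=\lceil2/c\rceil$. For $d\ge\log^3\Gamma$ and large $\Gamma$, we may take $\ell=\lceil\log\Gamma/\log\log\Gamma\rceil$, which gives $d^2\Gamma^{3-o(1)}$. The first choice and Theorem 1 yield the following.

**Corollary 1.** *Fix $c>0$. Consider Bradley–Terry feedback with $H\ge2$, $d\ge\Gamma^c$ and $\Gamma$ sufficiently large in terms of $c$. The optimal number of trajectories is*

$$\Theta(d^2H^3L^3/\epsilon^3).$$

*If $d\Gamma\ge He^{2H}\log(d\Gamma)$, the optimal number of human queries has the same order, and AZPG attains both. The constants depend only on $c$.*

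Some exponential condition is needed for the statement about queries.

**Proposition 1.** *Under Bradley–Terry feedback with $H\ge2$ and $\Gamma>1152$, every $(N,Q)$-learner has $Q\ge e^{H/3}/2$.*

**Insights behind the Rate:** A gradient of norm $\sqrt\epsilon$ is only guaranteed to persist over a distance of order $\sqrt\epsilon/L$. Over that distance the value changes by $H/\Gamma$, against noise of size $H$. Finding an ascent direction from such a signal costs $d^2\Gamma^2$ samples, and there is room for $\Gamma$ ascent steps. Theorem 2 shows that this cost cannot be shared across the steps.

### 4.3 Technical Challenges and Proof Novelties

**Gaps between Reward Levels:** A random threshold may be far from every anchor. If the trajectory is near some anchor, however, the threshold can be moved through the empty region toward its nearest anchor without changing the test. Only the local inverse link is then needed. Trajectories far from all anchors are rare, because each audit of one adds an anchor.

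**A Bounded Hard Instance:** Since $V\in[0,H]$, we cannot use a growing penalty to rule out distant stationary points. We use periodic functions with hidden phases, and must hide all their maxima, minima and saddles. In high dimension such a function is close to zero at any point chosen without knowledge of the phases. A mask of small amplitude therefore cancels it exactly at those points. Because the amplitude is small, switching the mask off barely affects other partial gradients.

**Separating Queries from Trajectories:** Unlabeled trajectories could reveal the dynamics without any human effort. We hide the outcome of each episode among many randomly named states, so that only a query reveals it.

## 5 Conclusion

The optimal rate for finding a stationary policy from trajectory preferences is $d^2H^3L^3/\epsilon^3$ in the regime of Corollary 1. It is attained without a reward model.

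**Limitations and Future Directions.** Theorem 2 does not cover constant $d$. Its instances use continuous actions and deterministic policies, so it does not exclude faster rates under further assumptions, such as a bounded score function. We have not determined the exact form of the additive exponential term, and we have not evaluated AZPG empirically.

## A Proof Backbone for Theorem 1: Scoring Error

Call a trajectory $\tau$ *covered* if $|x(\tau)-\hat x_i|\le2w$ for some anchor $i$. Call the anchor list *accurate* if $|\hat x_i-x(\tau^{(i)})|\le\eta$ for all $i$.

**Lemma 1.** *Fix $\tau$ and the anchor list. Then $\mathrm{Score}(\tau)$ makes $O(\rho^2\mathcal L)$ queries in expectation. Its output satisfies $\mathbb EY^2\le C_0H^2$ and $|\mathbb EY-x(\tau)|\le3H$. If the list is accurate and $\tau$ is covered, then $|\mathbb EY-x(\tau)|\le2\beta$.*

**Lemma 2.** *Call round $t$ bad if, after step 2, the list is inaccurate or $\tau_t$ is not covered. The expected number of bad rounds is at most $2d\Gamma$.*

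### A.1 Proof of Lemma 1

Condition on $U$. Write $x=x(\tau)$, $x_i=x(\tau^{(i)})$ and $p=\sigma(x-x_i)$.

**Mean.** The expectations of the $D_k$ telescope. Hence $\mathbb E[Z\mid U]=\mathbb E\Psi(\hat p)\in[0,1]$, where $\hat p$ is an average of $m_02^K$ answers. This gives the bound $3H$. Since $\Psi$ is $\rho$-Lipschitz,

$$\big|\mathbb E[Z\mid U]-\Psi(p)\big|\le\frac{\rho}{2\sqrt{m_02^K}}\le\frac\beta{4H}.\tag{1}$$

**Variance and cost.** Let $n_k=m_02^{k-1}$. Then $\mathbb E|o'-o''|^2\le1/(2n_k)$ and $\mathbb E|o'-o''|^4\le3/n_k^2$. By independence,

$$\mathrm{Var}(Z\mid U)\le\tfrac14+\sum_k\mathbb ED_k^2/P_k.$$

The expected number of queries is $m_0(1+\sum_k2^kP_k)$.

For a general link, $|D_k|\le\rho|o'-o''|/2$, so $\mathbb ED_k^2\le2^{-k}/4$. With $P_k=\min\{1,K2^{-k}\}$, the variance is at most $1$ and the cost is at most $m_0(1+K^2)$.

For a locally smooth link, $\Psi'$ vanishes at both ends of $[\sigma(-5w),\sigma(5w)]$, because $|u|\le4$. So $\Psi'$ is $C\rho^2$-Lipschitz on all of $[0,1]$. Then $|D_k|\le C\rho^2|o'-o''|^2$, and $\mathbb ED_k^2=O(4^{-k})$. With $P_k=2^{-3k/2}$, the variance is $O(1)$ and the cost is $O(m_0)$.

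In both cases $\mathbb EY^2\le C_0H^2$.

**Bias on covered trajectories.** Since $|u|\le4$, the clipping in $\psi$ does not change $\Psi(p)=S((x-x_i)/w-u)$. We claim that for every $U$,

$$S\Big(\frac{x-\eta-U}w\Big)\le\Psi(p)\le S\Big(\frac{x+\eta-U}w\Big).\tag{2}$$

If $|U-\hat x_i|\le4w$, this follows from $|\hat x_i-x_i|\le\eta$.

Suppose $U>\hat x_i+4w$, so that $u=4$. As $\hat x_i$ is nearest to $U$, no stored level lies in $(\hat x_i,U+4w]$. Since $\tau$ is covered, either $x\le\hat x_i+2w$ or $x>U+2w$. Recall that $\eta\le w/2$. In the first case all three terms of (2) equal $0$, and in the second they all equal $1$. The case $U<\hat x_i-4w$ is symmetric.

For $|y|\le2H-w$, the symmetry of $S$ gives $\mathbb E_US((y-U)/w)=\frac12+\frac y{4H}$. Averaging (2) over $U$ and using (1) yields $|\mathbb EY-x|\le\eta+\beta\le2\beta$. ∎

### A.2 Proof of Lemma 2

By Hoeffding's inequality and Assumption 2, each call to Measure misses its target accuracy with conditional probability at most $1/(2T^2)$. There are at most $2T$ calls. Let $\mathcal A_t$ be the event that no call in rounds up to $t$ misses. Then $\mathbb P(\mathcal A_t^c)\le1/T$.

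On $\mathcal A_t$, each appended trajectory has true level more than $w$ from all earlier stored levels. The stored levels are thus more than $w/2$ apart and lie in $[-H,H]$. There are fewer than $4H/w+1\le J$ of them, so the cap is not reached.

Let $X_t$ indicate that $\mathcal A_{t-1}$ holds and that $\tau_t$ is uncovered before step 2. If $X_t=1$ and the coin shows heads, then either the first miss occurs in this round, or $\tau_t$ is appended and becomes covered. This happens at most $J$ times in total. The coin is independent of $X_t$, so $q\,\mathbb E\sum_tX_t\le J$.

In a bad round, either $\mathcal A_t$ fails, or $X_t=1$ and the coin shows tails. The expected number of bad rounds is therefore at most $1+(1-q)J/q\le1+d\Gamma$. ∎

## B Proof of Theorem 1

Let $V_\mu(\theta)=\mathbb EV(\theta+\mu v')$, with $v'$ uniform in the unit ball. This function is $L$-smooth, takes values in $[0,H]$, and satisfies $\|\nabla V_\mu-\nabla V\|\le L\mu$. Lemma 2.1 of Flaxman et al. (2005) states that

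$$\nabla V_\mu(\theta)=\frac d\mu\,\mathbb E[V(\theta+\mu v)v]$$

for $v$ uniform on the unit sphere.

**Gradient bias.** Let $\mathcal F_t$ be the history before round $t$. Let $b_t$ be the conditional mean of $Y_t-x(\tau_t)$, given everything up to the end of step 2. Since $T\ge1600d^2\Gamma^3$, Lemmas 1 and 2 give

$$\frac1T\sum_t\mathbb Eb_t^2\le4\beta^2+\frac{18H^2d\Gamma}T\le22\beta^2.$$

Because $\mathbb Ev_t=0$, the offset $r(\tau^\circ)$ cancels, and

$$\mathbb E[\hat g_t\mid\mathcal F_t]=\nabla V_\mu(\theta_t)+\zeta_t,\qquad\zeta_t=\frac d\mu\mathbb E[b_tv_t\mid\mathcal F_t].$$

The projection of $v_t$ on any unit vector has second moment $1/d$. Cauchy–Schwarz therefore gives $\|\zeta_t\|^2\le d\,\mathbb E[b_t^2\mid\mathcal F_t]/\mu^2$.

**Drift.** By smoothness and Lemma 1,

$$\mathbb E[V_\mu(\theta_{t+1})-V_\mu(\theta_t)\mid\mathcal F_t]\ge\frac\alpha2\|\nabla V_\mu(\theta_t)\|^2-\frac\alpha2\|\zeta_t\|^2-\frac{L\alpha^2C_0d^2H^2}{2\mu^2}.$$

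Summing over $t$ gives

$$\mathbb E\|\nabla V_\mu(\hat\theta)\|^2\le\frac{2H}{\alpha T}+\frac{22d\beta^2}{\mu^2}+\frac{L\alpha C_0d^2H^2}{\mu^2}.$$

Each term on the right is at most $\epsilon/8$. Hence $\mathbb E\|\nabla V(\hat\theta)\|^2\le3\epsilon/4+2L^2\mu^2=\epsilon$.

**Cost.** The algorithm samples $T+1$ trajectories. Its queries come from three sources.

- Scoring uses $O(\rho^2\mathcal LT)$ queries in expectation.
- The expected number of audits is at most $qT=O(Jd\Gamma^2)$, and each coarse measurement costs $O(\kappa^2w^{-2}\log T)$.
- At most $J$ anchors are appended, each at cost $O(\kappa^2\eta^{-2}\log T)=O(\kappa^2w^{-2}d\Gamma^2\log T)$.

Adding these proves the theorem. ∎

## C Proof of Theorem 2

Apart from the problem parameters and $\chi$, notation in this appendix is local. We first build functions that are hard to optimize from noisy values.

**Definition.** Let $0<\gamma\le1\le\Lambda$. A *$(\gamma,\Lambda)$-lock* on $\mathbb R^m$ is a pair of smooth functions $F:\mathbb R^m\to[-1,1]$ and $G:\mathbb R^m\to[0,1]$ such that, at every point:

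- **(L1)** the gradients and Hessians of $F$ and $G$ have norm at most $\Lambda$;
- **(L2)** $\|\nabla G\|\le2^{12}\|\nabla F\|$;
- **(L3)** $\|\nabla F\|\le\gamma$ implies $G=1$.

A random lock is *$(n,s)$-hard* if the following holds. Any algorithm that adaptively chooses $z_1,\dots,z_n$ and observes $F(z_t)+s\xi_t$, with independent standard normal $\xi_t$, has

$$\mathbb P\big(G(z_t)>0\text{ for some }t\le n\big)\le1/16.$$

By averaging, it suffices to check this for deterministic algorithms.

**Lemma 3 (base case).** *If $m\ge400$, $\log n\le m/16$ and $n\le m^2s^2/1024$, there is an $(n,s)$-hard random $(1/4,C_1)$-lock on $\mathbb R^m$.*

**Lemma 4 (amplification).** *There are absolute constants $\lambda\in(0,1)$ and $C_2$ with the following property. Suppose there is an $(n,s)$-hard random $(\gamma,\Lambda)$-lock on $\mathbb R^m$. Let $B\ge12$ be a multiple of $4$, and let $b\ge C_2\log(Bn)$ be an integer. Then there is a $\big(\frac{Bn}4,\frac{\lambda s}{2B}\big)$-hard random $\big(\frac{\lambda\gamma}{8\sqrt B},C_2\Lambda\big)$-lock on $\mathbb R^{m+Bb}$.*

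We prove the theorem from these lemmas, and then prove the lemmas in Sections C.1 and C.2.

**Step 1: iterating the amplification.** Let $B$ be the largest multiple of $4$ not exceeding $\Gamma^{1/\ell}/C_4$, where $C_4$ is fixed below. Set

$$b=\lceil3C_2\log(d\Gamma)\rceil,\quad m=d-\ell Bb,\quad s_0=(2B/\lambda)^\ell,\quad n_0=\lfloor m^2B^{2\ell}/1024\rfloor.$$

If the constant $C$ of the theorem is large enough, its hypotheses give

$$B\ge\max\{12,\Gamma^{1/\ell}/(2C_4)\},\qquad m\ge d/2\ge\max\{400,16\log n_0\}.$$

Apply Lemma 3 with $(n_0,s_0)$, and then apply Lemma 4 a total of $\ell$ times. The condition on $b$ holds each time, because $B^\ell n_0\le d^2\Gamma^3$. We obtain an $(n_*,1)$-hard random $(\gamma,\Lambda)$-lock $(F,G)$ on $\mathbb R^d$ with

$$n_*=(B/4)^\ell n_0\ge\frac{d^2B^{3\ell}}{2^{13}4^\ell},\qquad\gamma^2\ge(C_3B)^{-\ell},\qquad\Lambda\le C_3^\ell.$$

Here $C_3$ depends only on $\lambda$, $C_1$ and $C_2$. Fix $C_4=50C_3^3$. It now suffices to prove $\min\{N,Q\}>n_*/8$.

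**Step 2: the MDP.** Let $\Phi$ be the standard normal distribution function, and let $R=\Lambda\sqrt{H/L}$. The action space is $\mathbb R^d$, and $\pi_\theta$ always plays $\theta$. There is one initial state, and there are $32N^2$ absorbing states. A uniformly random half of the absorbing states, chosen independently of the lock, are *good*.

After the first action $a$, the next state is uniform among the good states with probability $\Phi(F(a/R))$. Otherwise it is uniform among the other absorbing states. The reward is $H$ if a good state is reached and $0$ otherwise. Thus

$$V(\theta)=H\,\Phi(F(\theta/R)).$$

Since $|\Phi'|,|\Phi''|\le1/2$, we have $\|\nabla^2V\|\le H\Lambda^2/R^2=L$. Since $\Phi'>1/5$ on $[-1,1]$, property (L3) gives

$$G(\theta/R)=0\quad\Longrightarrow\quad\|\nabla V(\theta)\|^2>\frac{HL\gamma^2}{25\Lambda^2}\ge\frac{HL}{25(C_3^3B)^\ell}\ge2\epsilon.\tag{3}$$

**Step 3: simulating the learner.** Modify the environment so that absorbing states are drawn without replacement within each half. The two environments can be coupled to agree except with probability $N^2/(16N^2)=1/16$.

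Realize the random half through a uniform permutation of the state names. In the modified environment, each new name is then uniform among the unused names, even given the lock and the good-or-not labels of all episodes so far. The labels affect the learner only through human queries.

A simulator can therefore generate the names itself and postpone each label until its trajectory is first used in a query. At that time it requests $F(a/R)+\xi$ at the trajectory's first action $a$, and declares the trajectory good if the result is positive. This has the correct probability $\Phi(F(a/R))$. The simulator answers human queries from the labels and $\sigma$. It makes one last request at $\hat\theta/R$, and it aborts rather than exceed $n_*$ requests.

If the learner makes $\hat Q$ queries, the simulator needs at most $\min\{N,2\hat Q\}+1$ requests. Suppose $\min\{N,Q\}\le n_*/8$. By Markov's inequality in the original environment, this count exceeds $n_*$ with probability at most $1/4$. Hardness of the lock then gives

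$$\mathbb P\big(G(\hat\theta/R)>0\big)\le\tfrac1{16}+\tfrac14+\tfrac1{16}<\tfrac12.$$

By (3), $\mathbb E\|\nabla V(\hat\theta)\|^2>\epsilon$ on average over the random instance, and hence on some instance. This contradicts the definition of a learner. ∎

### C.1 Proof of Lemma 3

For $\varphi$ uniform in $[0,2\pi)^m$, define on $\mathbb R^m$

$$a(y)=\frac1m\sum_{i=1}^m\cos(\sqrt m\,y_i-\varphi_i),\qquad E(y)=\|\nabla a(y)\|^2=\frac1m\sum_{i=1}^m\sin^2(\sqrt m\,y_i-\varphi_i),$$

$$p=\chi(2-16E),\qquad q=\chi(2-8E).$$

Direct differentiation gives $|a|,\|\nabla a\|,\|\nabla^2a\|\le1$, $\|\nabla E\|\le\min\{1,2\|\nabla a\|\}$ and $\|\nabla^2E\|\le2$. So the first two derivatives of $p$ and $q$ are bounded by absolute constants, and

$$p>0\Rightarrow q=1,\qquad p<1\Rightarrow\|\nabla a\|>\tfrac14,\qquad\|\nabla p\|\le\min\{32,64\|\nabla a\|\}.\tag{4}$$

Hence $(F,G)=(a,p)$ is a $(1/4,C_1)$-lock.

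For fixed $y$, we have $\mathbb Ea(y)=0$ and $\mathbb EE(y)=1/2$. Also, $q(y)>0$ requires $E(y)<1/4$. Hoeffding's inequality gives, for any $\delta>0$,

$$\mathbb P(|a(y)|>\delta)\le2e^{-m\delta^2/2},\qquad\mathbb P(q(y)>0)\le e^{-m/8}.\tag{5}$$

Let $\mathcal Y$ be the sequence of $n$ observations of a deterministic algorithm. Changing one phase changes $a$ by at most $2/m$ everywhere. By the chain rule, the KL divergence between the two resulting laws of $\mathcal Y$ is at most $2n/(m^2s^2)$. The phases are independent, so the mutual information satisfies

$$I(\varphi;\mathcal Y)\le\sum_iI(\varphi_i;\mathcal Y\mid\varphi_{-i})\le\frac{2n}{ms^2}\le\frac m{512}.$$

Let $\mathcal E$ be the event that $p(z_t)>0$ for some $t$. Under the product of the marginal laws of $\varphi$ and $\mathcal Y$, its probability is at most $ne^{-m/8}\le e^{-m/16}$, by (4) and (5). Data processing applied to the indicator of $\mathcal E$ gives $I(\varphi;\mathcal Y)\ge\mathbb P(\mathcal E)\,m/16-\log2$. Therefore

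$$\mathbb P(\mathcal E)\le\frac1{32}+\frac{16\log2}m\le\frac1{16}.\qquad∎$$

### C.2 Proof of Lemma 4

**Step 1: construction.** Write $x=(y_1,\dots,y_B,z)$, with $y_k\in\mathbb R^b$ and $z\in\mathbb R^m$. Let $(F_k,G_k)$, $k\le B$, be independent copies of the given lock, all evaluated at the same $z$. Let $a_k,p_k,q_k$ be the functions of Section C.1 in dimension $b$, with independent phases $\varphi^{(k)}$, evaluated at $y_k$. Set $p_0=1$ and $q_{B+1}=0$.

Define the selectors

$$\nu_k=p_{k-1}(1-p_k),\qquad D=\sum_k\nu_k^2,\qquad e_k=\frac{\nu_k^2}{1+D}.$$

Fix a smooth function $\omega$ with $\omega(t)=t$ on $[-1,1]$, $|\omega|\le2$, $|\omega'|\le1$ and bounded $\omega''$. Let $\delta=\lambda^2$, where $\lambda\le2^{-14}$ is chosen in Step 2. Put

$$W_k=\delta(1-q_k)(1-q_{k+1})\,\omega(a_k/\delta),$$

$$f=\sum_{k=1}^B\Big[a_k-W_k+e_k\big(W_kG_k+\lambda F_k\big)\Big],\qquad g=\chi\Big(\frac2B\sum_{k=1}^Bp_k-1\Big).\tag{6}$$

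The term $W_k$ masks $a_k$ until the selected lock is opened. The new pair is

$$F^+(x)=\frac{f(\sqrt B\,x)}{2B},\qquad G^+(x)=g(\sqrt B\,x).$$

We first bound the selectors. Let primes denote derivatives along a unit direction $(v_1,\dots,v_B,v_z)$. We have $|p_k'|\le C\|v_k\|$ and $|p_k''|\le C\|v_k\|^2$. Hence $\sum_k(\nu_k')^2$ and $\sum_k|\nu_k''|$ are $O(1)$. It follows that

$$\sum_k|(\nu_k^2)'|=O(\sqrt D),\qquad\sum_k|(\nu_k^2)''|=O(1).$$

These also bound $|D'|$ and $|D''|$. The quotient rule now gives, uniformly in $B$,

$$\sum_ke_k\le1,\qquad\sum_k\big(|e_k'|+|e_k''|\big)\le C.\tag{7}$$

**Step 2: block gradients.** Let $M_k=(1-q_k)(1-q_{k+1})(1-e_kG_k)\in[0,1]$, so that

$$f=\sum_k\big[a_k-\delta M_k\,\omega(a_k/\delta)+\lambda e_kF_k\big].$$

The gradient of $f$ in $y_k$ is

$$\nabla_kf=\big(1-M_k\,\omega'(a_k/\delta)\big)\nabla a_k-\delta\sum_j\omega(a_j/\delta)\nabla_kM_j+\lambda\sum_jF_j\nabla_ke_j.$$

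Along a unit direction in block $k$, we have $\sum_j|M_j'|\le2|q_k'|+\sum_j|e_j'|$. By (7), the last two terms have total norm at most $C\lambda$, with $C$ independent of $\lambda$, $\Lambda$ and $B$. Fix $\lambda\le2^{-14}$ so that this is at most $1/16$. Then (4) yields

$$M_k\le\tfrac12\ \text{ and }\ p_k<1\quad\Longrightarrow\quad\|\nabla_kf\|>\tfrac1{16}.\tag{8}$$

**Step 3: property (L1).** We have $|f|\le B(1+2\delta)+\lambda\le2B$.

Each $a_k-W_k$ depends on at most two adjacent blocks, and its first two derivatives are bounded by absolute constants. Their sum therefore has gradient $O(\sqrt B)$ and Hessian $O(1)$. Each $W_kG_k+\lambda F_k$ has value and first two derivatives $O(\Lambda)$. By (7), the rest of $f$ has gradient and Hessian $O(\Lambda)$.

Finally, $g$ has gradient $O(B^{-1/2})$ and Hessian $O(B^{-1})$. After rescaling, (L1) holds with constant $C_2\Lambda$.

**Step 4: property (L2).** By (4), $\|\nabla_kg\|\le128/B$. This gradient vanishes unless $0<p_k<1$. In that case $q_k=1$, so $M_k=0$ and (8) applies. Summing squares over the blocks gives $\|\nabla g\|\le2^{11}\|\nabla f\|/B$. After rescaling, this is (L2).

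**Step 5: property (L3).** We must show that $\|\nabla f\|\le\lambda\gamma/4$ implies $g=1$. Note that $\lambda\gamma/4\le1/16$.

If $p_k>0$, then $q_k=1$, so $M_k=0$ and, when $k\ge2$, also $M_{k-1}=0$. By (8), $p_k=p_{k-1}=1$. Thus $(p_1,\dots,p_B)$ consists of ones followed by zeros.

Suppose it has a first zero, at position $j$. Then $e_j=1/2$ and all other selectors vanish. By (L2) for lock $j$ and $|W_j|\le2\lambda^2$,

$$\|\nabla_zf\|=\tfrac12\|\lambda\nabla F_j+W_j\nabla G_j\|\ge\tfrac12(\lambda-2^{13}\lambda^2)\|\nabla F_j\|\ge\tfrac\lambda4\|\nabla F_j\|.$$

So $\|\nabla F_j\|\le\gamma$, and (L3) gives $G_j=1$. Then $M_j\le1/2$ and $p_j=0$, which contradicts (8). Hence every $p_k$ equals $1$, and $g=1$.

**Step 6: hardness.** After rescaling, the algorithm makes $Bn/4$ requests and observes $f+\lambda s\xi$. We compare this with an ideal game that reveals the blocks one at a time.

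Call $x$ *blind from $j$* if $|a_k|\le\delta$ and $q_k=0$ for all $k\ge j$. At such a point, $p_k=0$ and $W_k=a_k$ for $k\ge j$, and $e_k=0$ for $k>j$.

Let $K_j$ be the sum of the terms $k<j$ of $f$ in (6), and let $\hat e_j$ be $e_j$, both computed with $p_k$ and $q_k$ replaced by $0$ for all $k\ge j$. These two functions depend only on the phases and locks with index below $j$. If $x$ is blind from $j$, then

$$f(x)=K_{j+1}(x),\qquad\text{and if also }G_j(z)=0,\quad f(x)=K_j(x)+\lambda\hat e_j(x)F_j(z).\tag{9}$$

The ideal game starts in stage $1$. In stage $j$, it answers a request $x$ as follows.

- If $G_j(z)=0$, it returns $K_j(x)+\lambda\hat e_j(x)F_j(z)+\lambda s\xi$.
- Otherwise it returns $K_{j+1}(x)+\lambda s\xi$, and stage $j$ is completed.

The game stops after $Bn/4$ requests or after $B/2$ completed stages. We bound the probabilities of two events in this game.

*(a) Some request is not blind from its current stage.* The event that request $t$ is made in stage $j$, and the request itself on that event, do not depend on $\varphi^{(j)},\dots,\varphi^{(B)}$. By (5) and a union bound, event (a) has probability at most

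$$\frac{Bn}4\cdot3B\,e^{-b\delta^2/2}\le\frac1{32},$$

provided $C_2$ is large enough.

*(b) The game completes $B/2$ stages.* Call a stage *short* if it is completed within its first $n$ requests. Condition on all phases, on the locks with index below $j$, and on the history at the start of stage $j$. Lock $j$ still has its original law. Until the stage is completed, its answers can be generated from observations $F_j(z)+s\xi'$ as

$$K_j+\lambda\hat e_j\,(F_j(z)+s\xi')+\lambda s\sqrt{1-\hat e_j^2}\;\xi'',$$

where $\xi''$ is a fresh standard normal. By hardness of lock $j$, the stage is short with conditional probability at most $1/16$.

Completing $B/2$ stages in $Bn/4$ requests requires at least $B/4$ of them to be short. A union bound over sets of stages shows that (b) has probability at most $2^{B/2}16^{-B/4}=2^{-B/2}\le1/32$.

Now run the real and ideal games with the same noise. If neither (a) nor (b) occurs, (9) shows by induction that the games agree on all $Bn/4$ requests. Every request then has $p_k=0$ for $k\ge B/2$, so $g=0$ there. The algorithm therefore finds a point with $G^+>0$ with probability at most $1/16$. ∎

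## D Proof of Proposition 1

Let $\pi_\theta$ play the action $\theta\in\mathbb R^d$. Let $t$ be $\sqrt{L/H}$ times the first coordinate of the first action. The MDP then moves to one of three absorbing states, called top, middle and bottom, with respective probabilities

$$\frac13-\frac{\sin t}8+\frac{\cos t}{24},\qquad\frac13+\frac{\sin t}4,\qquad\frac13-\frac{\sin t}8-\frac{\cos t}{24}.$$

Two instances, indexed by $\pm$, share these transitions. Their rewards for the three outcomes are $H$, $H/2\pm H/6$ and $0$. Up to additive constants, $V_\pm=\frac H{24}(\cos t\pm\sin t)$. Both functions are $L$-smooth, and at every $\theta$,

$$\|\nabla V_+(\theta)\|^2+\|\nabla V_-(\theta)\|^2=HL/288.$$

The outcomes have the same order in both instances, with gaps of at least $H/3$. So the two answer probabilities of any query differ by at most $e^{-H/3}$. Couple the two runs one query at a time. They diverge with probability at most $Qe^{-H/3}$.

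If $Q<e^{H/3}/2$, the two outputs agree with probability at least $1/2$. Adding the guarantees for the two instances gives $2\epsilon\ge HL/576$, which contradicts $\Gamma>1152$. ∎
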